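\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title{Peer Effects with Random Group Effects:\\ Root-$N$ Estimation and Minimax Bounds without Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many moments are needed to estimate the endogenous peer effect in the model of Kuersteiner, Prucha and Zeng (2023). The model has finitely many group sizes and types, independent errors and i.i.d.\ group effects, and is identified by variation in group size or error variance. The theory of their quasi maximum likelihood estimator (QMLE) uses more than four moments. We construct an estimator that allows for covariates and is uniformly root-$N$ consistent under a bound on any moment of order $p>2$. With bounded variances alone, no estimator is uniformly consistent. Our remaining bounds concern the model without covariates. For $2<p<4$, the QMLE and all other functions of the within and between sums of squares have worst case error of order at least $N^{-(1-2/p)}$. This is also the minimax rate over all estimators if the group effects share a variance but not a distribution. Finally, we find the exact local minimax risk at Gaussian distributions for every $p>2$. It is the Gaussian variance of the QMLE if $p>4$, that of Graham's optimally weighted variance contrasts if $p<4$, and an explicit intermediate value if $p=4$.
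\end{abstract}

\section{Introduction}

Outcomes of people in the same classroom or team are correlated, and policy depends on whether the cause is interaction or a shared environment. Separating the two is difficult (Manski, 1993). One solution uses variances. Lee (2007) exploits the dependence of the within group variance on group size, and Graham (2008) compares between and within variances across kinds of groups. Kuersteiner, Prucha and Zeng (2023), henceforth KPZ, place both methods in one class of GMM estimators for a model with random group effects. The class contains a quasi maximum likelihood estimator (QMLE) that is efficient under normality.

These methods average squared outcomes, and KPZ accordingly assume more than four moments. That is a real restriction for outcomes such as earnings, sales or portfolio gains. It may also seem unavoidable. Errors in groups of different sizes are assumed to share a variance and nothing else, and a variance cannot be estimated uniformly at the root-$N$ rate with fewer than four moments.

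We show that the peer effect can nevertheless be estimated at that rate, and we give lower bounds that mark the limits of this improvement. We keep the KPZ setting of bounded group sizes, finitely many types, independent errors and i.i.d.\ group effects. Suppose that moments of order $p$ are bounded. In the model without covariates our results are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Moments & Best uniform rate & Local minimax risk at Gaussian laws\\
\hline
$p>4$ & $N^{-1/2}$ & variance of the QMLE\\
$p=4$ & $N^{-1/2}$ & explicit function of the kurtosis bound\\
$2<p<4$ & $N^{-1/2}$, not attained by the QMLE & variance of Graham's contrasts\\
$p=2$ & no uniformly consistent estimator & \\
\hline
\end{tabular}
\end{center}

Two moments are thus the threshold for the root-$N$ rate. Four moments are the threshold for the efficiency gain of the QMLE over Graham's contrasts. Below four moments, no estimator can secure any part of that gain uniformly, even in a small neighborhood of the Gaussian model.

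The construction rests on the observation that Graham's contrast is an instrumental variables moment in which the instrument can be replaced by a bounded function of itself. This step uses the assumption that the group effects are identically distributed. If they share only a variance, the minimax rate for $2<p<4$ falls to $N^{-(1-2/p)}$. The estimator extends to covariates, and a version of it has uniformly valid standard errors.

Our work is related to several literatures. Without group effects, quadratic forms with zero diagonal need only slightly more than two moments (Kelejian and Prucha, 2001). With group effects, Graham's zero diagonal form still contains the squared group effect. The recent estimator of Zeng (2026) allows unknown heteroscedasticity, but excludes group level shocks and assumes more than four moments. Pereda-Fern\'andez (2017) adds higher order moment restrictions to Graham's approach. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study slow rates that come from large neighborhoods rather than heavy tails. That a Gaussian QMLE slows down without fourth moments is familiar from volatility models (Hall and Yao, 2003).

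The ratio that we use is the one in the lemma of Kotlarski (1967), in the form that needs only a conditional mean restriction (Schennach, 2004). Chen and Bickel (2005) and Ben-Moshe (2021) estimate linear models of independent variables from characteristic functions, relying on non-normality for identification. Here identification still comes from variances, and Gaussian laws are included. Hiding part of a moment in a rare event goes back to Bahadur and Savage (1956); see Devroye et al.\ (2016) for the resulting rates for a mean. The bound of Chamberlain (1987) does not settle our problem, because independence restricts more than finitely many moments.

Section \ref{sec:simple} develops the moment conditions in the model without covariates. Section \ref{sec:general} adds covariates and defines the estimators. Section \ref{sec:theory} states the theorems, and Section \ref{sec:num} evaluates the bounds. All proofs are in the appendix.

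\section{Moment Conditions without Squares}\label{sec:simple}

There are $R$ groups. Group $r$ has $m_r\ge2$ members and an observed type $D_r\in\{1,\dots,J\}$, and
\begin{equation}\label{eq:model}
y_{ir}=\lambda\bar y_{(-i)r}+\alpha_r+\epsilon_{ir},
\end{equation}
where $\bar y_{(-i)r}$ is the mean outcome of the other members. A \emph{cell} $c$ is a pair $(m_c,j_c)$ of a size and a type. The set of cells is fixed and finite, and every type occurs in it. Cell $c$ contains $R_c$ groups, and $R_c/R\to\omega_c>0$. Hence $N=\sum_r m_r$ is of the same order as $R$.

Let $\cF$ be a set of laws with mean zero and variance one. We call $\cF$ \emph{uniformly square integrable} if $\sup_{F\in\cF}\int_{|x|>L}x^2\,dF\to0$ as $L\to\infty$. Every finite set has this property. So does
\[
\cF_p=\Big\{F:\ \textstyle\int x\,dF=0,\ \int x^2\,dF=1,\ \int|x|^p\,dF\le\mu\Big\},\qquad p>2,
\]
where $\mu$ is a fixed number larger than the $p$-th absolute moment of $N(0,1)$. The set $\cF_2$ of all laws with mean zero and variance one does not have it.

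\begin{assumption}\label{as:eps}
The errors are $\epsilon_{ir}=\sigma_{D_r}\xi_{ir}$. The $\xi_{ir}$ are independent, with laws in $\cF$ that may depend on $i$ and $r$.
\end{assumption}

\begin{assumption}\label{as:alpha}
The group effects are $\alpha_r=\sigma_\alpha\xi_r$. The $\xi_r$ are i.i.d.\ with a law in $\cF$ and are independent of the errors.
\end{assumption}

\begin{assumption}\label{as:id}
The parameter $\theta=(\lambda,\sigma_\alpha^2,\sigma_1^2,\dots,\sigma_J^2)$ lies in $\Theta=[\underline\lambda,\overline\lambda]\times\mathcal S$, where $-1<\underline\lambda<\overline\lambda<1$ and $\mathcal S\subset[0,\infty)\times(0,\infty)^J$ is compact with nonempty interior. Two cells, labeled $1$ and $2$, satisfy either

(i) $m_1<m_2$ and $\sigma_{j_1}^2\ge\sigma_{j_2}^2$ on $\mathcal S$, or

(ii) $m_1=m_2$ and $\sigma_{j_1}^2\ne\sigma_{j_2}^2$ on $\mathcal S$.
\end{assumption}

Cases (i) and (ii) cover the two scenarios in Assumption 6 of KPZ. In particular, (i) holds whenever some type occurs with two sizes. We write $\cP_R(\cF)$ for the set of models that satisfy Assumptions \ref{as:eps}--\ref{as:id}. We write $\cP_R^*(\cF)$ for the larger set in which the $\xi_r$ are independent with laws in $\cF$ but need not be identically distributed.

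It is convenient to work with the social multiplier $\gamma=1/(1-\lambda)$. Fix a compact interval $\Gamma\subset(1/2,\infty)$ whose interior contains all its admissible values. Let $\lambda_0$ and $\gamma_0$ be the true values. Put $a_r=\gamma_0\alpha_r$ and $e_{ir}=\gamma_0\epsilon_{ir}$, with variances $\tau$ and, in cell $c$, $v_c$. Dropping the group index, the solution of \eqref{eq:model} is
\begin{equation}\label{eq:rf}
y_i=a+\bar e+\frac{m-1}{m\gamma_0-1}(e_i-\bar e).
\end{equation}
The structural residual at a trial value $\gamma$, multiplied by $\gamma$, is
\begin{equation}\label{eq:x}
x_i(\gamma)=\bar y_{(-i)}+\gamma(y_i-\bar y_{(-i)})=a+e_i(\gamma),\qquad
e_i(\gamma)=\bar e+\rho_c(\gamma)(e_i-\bar e),
\end{equation}
where $\rho_c(\gamma)=(m_c\gamma-1)/(m_c\gamma_0-1)$. With this scaling the group effect enters in the same way at every $\gamma$. For $i\ne l$, the covariance of $e_i(\gamma)$ and $e_l(\gamma)$ is
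\begin{equation}\label{eq:Delta}
\Delta_c(\gamma)=\frac{v_c}{m_c}\big(1-\rho_c(\gamma)^2\big)=-(\gamma-\gamma_0)\,v_c\,\frac{m_c(\gamma+\gamma_0)-2}{(m_c\gamma_0-1)^2}.
\end{equation}
The within and between moment conditions of KPZ are equivalent to $EH_r(\gamma_0)=(\tau,v_c)'$, where
\begin{equation}\label{eq:H}
H_r(\gamma)=\begin{pmatrix}H_{1r}\\H_{2r}\end{pmatrix}
=\begin{pmatrix}m^{-1}\sum_i\bar x_{(-i)}x_i\\(m-1)^{-1}\sum_i(x_i-\bar x)^2\end{pmatrix},\qquad
EH_r(\gamma)=\begin{pmatrix}\tau+\Delta_c(\gamma)\\\rho_c(\gamma)^2v_c\end{pmatrix}.
\end{equation}
Graham's method, in the leave-out form given by KPZ, compares $H_{1r}$ across cells and involves $a_r^2$. Lee's method compares $H_{2r}$ across sizes and involves $e_{ir}^2$.

To avoid both squares, take two members $1,2$ from each of two groups $r\ne r'$. The pair $(a_r,a_{r'})$ is exchangeable and independent of the errors. At $\gamma_0$ we therefore have
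\begin{equation}\label{eq:cmr}
E\big[x_{2r}-x_{2r'}\ \big|\ x_{1r}+x_{1r'}\big]=0.
\end{equation}
Using $x_{1r}+x_{1r'}$ itself as the instrument gives $E[x_{1r}x_{2r}]=E[x_{1r'}x_{2r'}]$, which is Graham's contrast. We use the bounded instrument $\exp\{\ii s(x_{1r}+x_{1r'})\}$ instead. For an outcome vector $Y$ with residuals $x_i=x_i(\gamma)$, define
\[
A(Y;\gamma,s)=\frac1m\sum_i\bar x_{(-i)}\exp(\ii sx_i),\qquad
B(Y;\gamma,s)=\frac1m\sum_i\exp(\ii sx_i).
\]
Let $A_c(\gamma,s)$ and $B_c(\gamma,s)$ be their expectations, averaged over the groups in cell $c$. Where $B_c\ne0$ and $s>0$, put
\[
K_c(\gamma,s)=s^{-1}\im(A_c/B_c).
\]

\begin{lem}\label{lem:id}
Suppose Assumptions \ref{as:eps}--\ref{as:id} hold and $\cF$ is uniformly square integrable.

(a) At $\gamma=\gamma_0$ we have $A_cB_{c'}=A_{c'}B_c$ for all cells $c,c'$ and all $s$.

(b) As $s\to0$, $B_c\to1$ and $\partial_\gamma K_c-\partial_\gamma\Delta_c\to0$, uniformly over $\gamma\in\Gamma$, $R$ and $\cP_R(\cF)$.

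(c) There are $\kappa>0$ and $s_0\in(0,1]$, depending only on $\cF$, $\Theta$, $\Gamma$ and the cells, such that for $\gamma\in\Gamma$ and $0<s\le s_0$,
\[
|\Delta_1-\Delta_2|\ge2\kappa|\gamma-\gamma_0|,\qquad |B_c|\ge1/2,\qquad |K_1-K_2|\ge\kappa|\gamma-\gamma_0|.
\]
\end{lem}

The moment conditions hold exactly at every $s$. A small $s$ is needed only for relevance, so it does not have to shrink with the sample size. Truncating the squares in \eqref{eq:H}, by contrast, would introduce a bias.

\section{General Model and Estimators}\label{sec:general}

We now add a row vector $z_{ir}$ of individual, peer and group characteristics:
\begin{equation}\label{eq:general}
y_{ir}=\lambda\bar y_{(-i)r}+z_{ir}\beta+\alpha_r+\epsilon_{ir}.
\end{equation}
Let $\bar z_r$ be the group mean of the $z_{ir}$, let $\ddot Z_r$ be the matrix of deviations from it, and let $\iota$ be a vector of ones. The outcome vector of group $r$ is
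\[
Y_r=\frac{m_r-1}{m_r-1+\lambda_0}\ddot Z_r\beta+\gamma_0\iota\bar z_r\beta+V_r,
\]
where $V_r$ is given by the right side of \eqref{eq:rf}. Within a cell this is a linear regression.

\begin{assumption}\label{as:z}
The $z_{ir}$ are nonstochastic, of fixed dimension and uniformly bounded, and $\beta$ is unrestricted. For each cell there is a fixed selection $X_r$ of the columns of $[\ddot Z_r,\iota\bar z_r]$ that, stacked over the cell, spans the same space as all the columns. The smallest eigenvalue of $Q_c=R_c^{-1}\sum_{r\in c}X_r'X_r$ is bounded away from zero.
\end{assumption}

Unlike Assumption 5 of KPZ, this rank condition is imposed in every cell, but only after redundant columns are deleted. Let $\hat V_r$ be the least squares residuals from regressing $Y_r$ on $X_r$ cell by cell. Without covariates, $\hat V_r=Y_r$. Let $\hat A_c$ and $\hat B_c$ be the cell means of $A(\hat V_r;\gamma,s)$ and $B(\hat V_r;\gamma,s)$.

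Our first estimator does not depend on $\cF$:
\begin{equation}\label{eq:check}
\check\gamma\in\arg\min_{\gamma\in\Gamma}\int_0^1\sum_{c,c'}\big|\hat A_c\hat B_{c'}-\hat A_{c'}\hat B_c\big|^2\,ds.
\end{equation}
The second uses one frequency $s>0$. Put $\hat K_c=s^{-1}\im(\hat A_c/\hat B_c)$, and let $\hat G_c$ be $\hat K_c$ minus its unweighted average over cells. Then
\begin{equation}\label{eq:hat}
\hat\gamma(s)\in\arg\min_{\gamma\in\Gamma}\sum_c\hat G_c(\gamma,s)^2,
\end{equation}
with an arbitrary value if some $\hat B_c$ has a zero in $\Gamma$. For $s=0$ we let $\hat K_c$ be the cell mean of $H_{1r}$, so that $\hat\gamma(0)$ is a variance contrast estimator. Each estimator of $\gamma$ gives one of $\lambda=1-1/\gamma$, which carries the same accent.

For $s>0$ the standard error of $\hat\lambda(s)$ is defined by
\begin{align}
\se^2&=\hat\gamma(s)^{-4}\sum_c\frac{\hat g_c^2}{R_c^2}\sum_{r\in c}\hat\varphi_r^2,\qquad
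\hat g_c=\frac{\partial_\gamma\hat G_c}{\sum_{c'}(\partial_\gamma\hat G_{c'})^2},\nonumber\\
\hat\varphi_r&=\frac1s\im\frac{A(\hat V_r)-(\hat A_c/\hat B_c)B(\hat V_r)}{\hat B_c}+\hat h_c'Q_c^{-1}X_r'\hat V_r.\label{eq:phi}
\end{align}
All terms are evaluated at $\hat\gamma(s)$. The vector $\hat h_c$ is the gradient at $b=0$ of $\hat K_c$ recomputed from $\hat V_r-X_rb$.

\section{Theoretical Results}\label{sec:theory}

We begin with the upper bound.

\begin{thm}\label{thm:upper}
Consider model \eqref{eq:general} under Assumptions \ref{as:eps}--\ref{as:z}, with $\cF$ uniformly square integrable.

(a) $\displaystyle\lim_{L\to\infty}\limsup_{R\to\infty}\sup_{P\in\cP_R(\cF)}P\big(\sqrt R\,|\check\lambda-\lambda_0|>L\big)=0$.

(b) There is an $s_1>0$, depending only on $\cF$, $\Theta$, $\Gamma$ and the cells, such that for each fixed $s\in(0,s_1]$, uniformly over $\cP_R(\cF)$,
\[
\se=O_p(R^{-1/2})\qquad\text{and}\qquad(\hat\lambda(s)-\lambda_0)/\se\xrightarrow{d}N(0,1).
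\]
\end{thm}

If the laws are fixed and the errors are identically distributed within each cell, then $\cF$ can be taken finite. In that case finite variances suffice. The boundary value $\sigma_\alpha^2=0$ is allowed.

The next theorem shows what fails when an ingredient of Theorem \ref{thm:upper} is removed. Call an estimator \emph{quadratic} if it depends on the outcomes only through the cell sums of squares
\[
S_c^w=\sum_{r\in c}\sum_i(y_{ir}-\bar y_r)^2,\qquad S_c^b=\sum_{r\in c}\bar y_r^2.
\]
In model \eqref{eq:model} the QMLE and the estimators of Lee and Graham are quadratic. So is any GMM estimator based on \eqref{eq:H} whose weights are cell specific constants or functions of these sums.

\begin{thm}\label{thm:lower}
Consider model \eqref{eq:model}.

(a) For every $R$ and every estimator $\tilde\lambda$,
\[
\sup_{P\in\cP_R(\cF_2)}P\big(|\tilde\lambda-\lambda_0|\ge(\overline\lambda-\underline\lambda)/2\big)\ge1/2.
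\]

(b) Let $2<p<4$. For every sequence of quadratic estimators,
\[
\liminf_{R\to\infty}\sup_{P\in\cP_R(\cF_p)}P\big(|\tilde\lambda-\lambda_0|\ge R^{-(1-2/p)}\big)>0.
\]

(c) Let $2<p<4$. There is an $\eta>0$ such that for every sequence of estimators,
\[
\liminf_{R\to\infty}\sup_{P\in\cP_R^*(\cF_p)}P\big(|\tilde\lambda-\lambda_0|\ge\eta R^{-(1-2/p)}\big)\ge1/4.
\]

(d) For $2<p\le4$, the quadratic estimator $\hat\lambda(0)$ has error $O_p(R^{-(1-2/p)})$ uniformly over $\cP_R^*(\cF_p)$. Hence the rates in (b) and (c) are sharp.
\end{thm}

The proofs show that (a) holds even if all variances are known and positive. They also show that (b) holds even if all errors and group effects have one common standardized law. Parts (a) and (c) carry over to model \eqref{eq:general} by setting $\beta=0$.

We now turn to constants. Fix an interior point $\theta_*$ of $\Theta$, and evaluate $\gamma$, $\tau$ and $v_c$ there. Define
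\[
d_c=\frac{2v_c}{m_c\gamma-1}\begin{pmatrix}-1\\m_c\end{pmatrix},\qquad
\Sigma_c(k_\epsilon,k_\alpha)=
\begin{pmatrix}
2\big(\tau+\frac{v_c}{m_c}\big)^2+\frac{2v_c^2}{m_c^2(m_c-1)}+k_\alpha\tau^2&-\frac{2v_c^2}{m_c(m_c-1)}\\[4pt]
-\frac{2v_c^2}{m_c(m_c-1)}&\frac{2v_c^2}{m_c-1}+\frac{k_\epsilon v_c^2}{m_c}
\end{pmatrix}.
\]
Here $d_c$ is the derivative of $EH_r(\gamma)$ at the true value. The matrix $\Sigma_c$ is the variance of $H_r$ there when the errors and group effects have excess kurtoses $k_\epsilon$ and $k_\alpha$. Put
\begin{equation}\label{eq:I}
I(k_\epsilon,k_\alpha)=\min_{t_0,\dots,t_J}\sum_c\omega_c
\Big(d_c-\binom{t_0}{t_{j_c}}\Big)'\Sigma_c(k_\epsilon,k_\alpha)^{-1}\Big(d_c-\binom{t_0}{t_{j_c}}\Big),\qquad
\cV=\frac{1}{\gamma^4I}.
\end{equation}
For $k_\epsilon=\infty$ we replace $\Sigma_c^{-1}$ by its limit $\diag(1/\Sigma_{c,11},0)$. The first coordinates of $d_1$ and $d_2$ differ by Lemma \ref{lem:id}(c), so $I>0$.

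The two extreme values are familiar. The number $\cV(0,0)$ is the Gaussian Cram\'er--Rao bound for $\lambda$ per group, which the QMLE attains under normality. The number $\cV(\infty,0)$ is the asymptotic variance, under normality, of optimally weighted GMM based on Graham's contrasts alone.

For sets of models $\cN_R(\delta)$ that increase with $\delta$, define the local minimax risk
\[
\mathcal R=\lim_{L\to\infty}\ \lim_{\delta\to0}\ \liminf_{R\to\infty}\ \inf_{\tilde\lambda}\ \sup_{P\in\cN_R(\delta)}E_P\min\{R(\tilde\lambda-\lambda_0)^2,L\}.
\]

\begin{thm}\label{thm:exact}
Consider model \eqref{eq:model} and an interior point $\theta_*$ of $\Theta$.

(a) Let $\cN_R(\delta)$ consist of the models in $\cP_R(\cF_p)$ with $\|\theta-\theta_*\|\le\delta$ in which every $\xi_{ir}$ and $\xi_r$ is within total variation distance $\delta$ of $N(0,1)$. Then
\[
\mathcal R=\begin{cases}\cV(0,0)&\text{if }p>4,\\ \cV(\mu-3,0)&\text{if }p=4,\\ \cV(\infty,0)&\text{if }2<p<4.\end{cases}
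\]

(b) Let $\cN_R(\delta)$ consist of all models in $\cP_R^*(\cF_4)$ with $\|\theta-\theta_*\|\le\delta$, whether close to Gaussian or not. Then $\mathcal R=\cV(\mu-3,\mu-3)$.

In both parts the value is unchanged if $\liminf$ is replaced by $\limsup$.
\end{thm}

The least favorable errors are Gaussian with rare outliers of size $M$. Outliers with probability of order $M^{-4}$ carry almost no information about $\lambda$, but they blur the restriction that the error variance is the same across sizes. If $p>4$, the moment bound rules them out. If $p<4$, it permits them with an arbitrarily large constant, and the restriction loses all its local value. These laws vary across cells of the same type, as Assumption 1 of KPZ permits. We make no claim about the smaller model in which the whole error law depends only on the type.

The bound in part (b) is attained by quadratic estimators with weights that depend on $\theta_*$ and $\mu$. So if the group effects share only a variance and kurtosis is bounded, the two moment conditions of KPZ cannot be improved in the minimax sense, despite the many further restrictions that independence implies.

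\section{Numerical Comparison}\label{sec:num}

The table evaluates \eqref{eq:I} at the parameter values of the KPZ simulations, $\lambda=0.5$, $\sigma_\alpha^2=0.25$ and $\sigma_1^2=1$. There is one type, there are no covariates, and the listed sizes are equally frequent. The entries come from the formula and involve no simulation.

\begin{center}
\begin{tabular}{lccc}
\hline
Group sizes & $\cV(0,0)$ & $\cV(\infty,0)$ & Ratio\\
\hline
$2,3,4,5,6$ & 2.12 & 2.16 & 1.02\\
$13,25$ & 23.6 & 31.2 & 1.32\\
$50,100$ & 160 & 341 & 2.13\\
\hline
\end{tabular}
\end{center}

In the first design, protection against infinite fourth moments costs about two percent in variance. It costs nothing if no type occurs with two sizes, because $t_{j_c}$ then absorbs the second coordinate in \eqref{eq:I}. Across designs, however, the cost is unbounded. With one type and sizes $m$ and $2m$, the second coordinate alone shows that $I(0,0)$ is at least of order $1/m$, whereas $I(\infty,0)=O(1/m^2)$.

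\section{Conclusion}

With bounded group sizes, independent errors and i.i.d.\ group effects, a peer effect that is identified by variances can be estimated at the root-$N$ rate under any moment bound of order above two. Bounded variances alone are not enough. Fourth moments govern a different question, namely whether the within group variances can improve on Graham's contrasts uniformly near the Gaussian model. We have not determined the efficiency bound at non-Gaussian laws, and we have not studied a data driven choice of the frequency used for inference.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Annals of Mathematical Statistics 27, 1115--1122.

Ben-Moshe, D., 2021. Identification of linear regressions with errors in all variables. Econometric Theory 37, 633--663.

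Chamberlain, G., 1987. Asymptotic efficiency in estimation with conditional moment restrictions. Journal of Econometrics 34, 305--334.

Chen, A., Bickel, P.J., 2005. Consistent independent component analysis and prewhitening. IEEE Transactions on Signal Processing 53, 3625--3632.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Annals of Statistics 44, 2695--2725.

Graham, B.S., 2008. Identifying social interactions through conditional variance restrictions. Econometrica 76, 643--660.

Hall, P., Yao, Q., 2003. Inference in ARCH and GARCH models with heavy-tailed errors. Econometrica 71, 285--317.

Hayes, A., Levin, K., 2024. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Kelejian, H.H., Prucha, I.R., 2001. On the asymptotic distribution of the Moran $I$ test statistic with applications. Journal of Econometrics 104, 219--257.

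Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics 20, 69--76.

Kuersteiner, G.M., Prucha, I.R., Zeng, Y., 2023. Efficient peer effects estimators with group effects. Journal of Econometrics 235, 2155--2194. arXiv:2105.04330.

Lee, L.-F., 2007. Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. Journal of Econometrics 140, 333--374.

Manski, C.F., 1993. Identification of endogenous social effects: The reflection problem. Review of Economic Studies 60, 531--542.

Pereda-Fern\'andez, S., 2017. Social spillovers in the classroom: Identification, estimation and policy analysis. Economica 84, 712--747.

Schennach, S.M., 2004. Estimation of nonlinear models with measurement error. Econometrica 72, 33--75.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

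von Bahr, B., Esseen, C.-G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics 36, 299--303.

Wang, W.W., Jadbabaie, A., 2025. Weak identification in peer effects estimation. arXiv:2508.04897.

Zeng, Y., 2026. Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.

\endgroup

\appendix
\numberwithin{equation}{section}
\part*{Appendix}

\section{Preliminaries}

We prove uniform statements along an arbitrary sequence of models from the class in question. The letter $C$ denotes constants that depend neither on $R$ nor on the model.

\subsection{A Uniform Law of Large Numbers}

If $\cF$ is uniformly square integrable, then by \eqref{eq:rf} the variables $\|V_r\|^2$ are uniformly integrable over all groups and all models in $\cP_R^*(\cF)$.

\begin{lem}\label{lem:ulln}
Let $\cF$ be uniformly square integrable, and let $\mathcal X$ and $T$ be compact, with all $X_r\in\mathcal X$. Let $f(V,X,t)$ be continuous, with $|f|\le C(1+\|V\|^2)$ for $X\in\mathcal X$ and $t\in T$. Then the functions $t\mapsto Ef(V_r,X_r,t)$ are uniformly bounded and equicontinuous, and
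\[
\sup_{t\in T}\Big|R_c^{-1}\sum_{r\in c}\{f(V_r,X_r,t)-Ef(V_r,X_r,t)\}\Big|=o_p(1).
\]
\end{lem}

\begin{proof}
The expectation of $\sup_t|f|1\{\|V_r\|>L\}$ tends to zero uniformly as $L\to\infty$. For fixed $L$, the functions $t\mapsto f1\{\|V\|\le L\}$ are bounded and equicontinuous, uniformly in $(V,X)$. Their centered averages tend to zero at each $t$ by Chebyshev's inequality, and hence uniformly by a finite covering of $T$.
\end{proof}

\subsection{Quadratic Moments}

Let $O=\sum_{i\ne l}e_ie_l/\{m(m-1)\}$. At $\gamma_0$ we have $H_1=a^2+2a\bar e+O$ and $H_2=m^{-1}\sum_ie_i^2-O$. When fourth moments exist, the variables $a^2$, $a\bar e$, $O$ and $\sum_ie_i^2$ are uncorrelated, and $\var(O)=2v_c^2/\{m(m-1)\}$. Hence
\begin{equation}\label{eq:varH}
\var H_r(\gamma_0)=\Sigma_c(k_\epsilon,k_\alpha).
\end{equation}
Here $\Sigma_c$ is evaluated at the true parameter, $k_\alpha$ is the excess kurtosis of $\xi_r$, and $k_\epsilon$ is the average excess kurtosis of the errors in group $r$.

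\subsection{Laws with Outliers}

For $0\le w<v$ and $M^2>w$, let $\cL(v,w,M)$ be the law of $\sqrt{v-w}\,\xi+M\zeta$. Here $\xi\sim N(0,1)$, and $\zeta\in\{0,\pm1\}$ is independent of $\xi$, with $P(\zeta=1)=P(\zeta=-1)=w/(2M^2)$. A variable $e$ with this law has mean zero and variance $v$, and
\begin{equation}\label{eq:spike}
P(\zeta\ne0)=\frac w{M^2},\qquad \|e\|_p\le\sqrt v\,\|\xi\|_p+(wM^{p-2})^{1/p},\qquad Ee^4=3v^2-3w^2+wM^2.
\end{equation}

We use the standard two point bound. Suppose two models have peer effects $\lambda^{(0)},\lambda^{(1)}$ at distance $2h$, and give the observed statistic the laws $P_0,P_1$. Then for every function $\tilde\lambda$ of that statistic,
\begin{equation}\label{eq:two}
\max_{l=0,1}P_l(|\tilde\lambda-\lambda^{(l)}|\ge h)\ge\tfrac12\{1-\mathrm{TV}(P_0,P_1)\},
\end{equation}
because the events $\{|\tilde\lambda-\lambda^{(l)}|<h\}$ are disjoint.

\section{Proof of Lemma \ref{lem:id}}

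(a) Let $\phi=E\exp(\ii sa)$ and $\phi_1=E[a\exp(\ii sa)]$. By Assumption \ref{as:alpha} these are the same for all groups. Let $\tilde A_c,\tilde B_c$ be defined as $A_c,B_c$ with $a$ set to zero. By \eqref{eq:x} and independence,
\begin{equation}\label{eq:factor}
A_c=\phi_1\tilde B_c+\phi\tilde A_c,\qquad B_c=\phi\tilde B_c.
\end{equation}
At $\gamma_0$ we have $e_i(\gamma_0)=e_i$. Since $\bar e_{(-i)}$ has mean zero and is independent of $e_i$, it follows that $\tilde A_c=0$. This proves (a). The same argument applies to a single group, so that whenever $\phi\ne0$,
\begin{equation}\label{eq:single}
EA(V_r;\gamma_0,s)=(\phi_1/\phi)\,EB(V_r;\gamma_0,s)\quad\text{for every }r.
\end{equation}

(b) Write $u=e_i(\gamma)$ and $n=\bar e_{(-i)}(\gamma)$, and use dots for derivatives in $\gamma$. The variables $u,n,\dot u,\dot n$ have mean zero and are bounded by $C\|e\|$, where $e$ is the error vector of the group. Therefore $|B_c-1|$, $|\tilde B_c-1|$, $|\partial_\gamma\tilde B_c|$ and $|\tilde A_c|$ are at most $Cs$. Moreover, $\partial_\gamma\tilde A_c/(\ii s)$ is an average of terms
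\[
E\Big[\dot n\,\frac{\exp(\ii su)-1}{\ii s}+n\dot u\exp(\ii su)\Big].
\]
Each term differs from $E[\dot nu+n\dot u]=\partial_\gamma\Delta_c$ by at most $CE[\|e\|^2\min(1,s\|e\|)]$. This bound tends to zero uniformly as $s\to0$, by uniform square integrability. By \eqref{eq:factor},
\[
\partial_\gamma K_c=\re\Big\{\frac{\partial_\gamma\tilde A_c}{\ii s\tilde B_c}-\frac{\tilde A_c\,\partial_\gamma\tilde B_c}{\ii s\tilde B_c^2}\Big\},
\]
and (b) follows.

(c) By \eqref{eq:Delta}, $\Delta_c=-(\gamma-\gamma_0)v_cf(m_c)$, where
\[
f(m)=\frac{m(\gamma+\gamma_0)-2}{(m\gamma_0-1)^2}>0,\qquad
\frac{df}{dm}=\frac{4\gamma_0-(\gamma+\gamma_0)(m\gamma_0+1)}{(m\gamma_0-1)^3}.
\]
For $m\ge2$ and $\gamma>1/2$ we have $(\gamma+\gamma_0)(m\gamma_0+1)>(2\gamma_0+1)^2/2\ge4\gamma_0$. So $f$ is strictly decreasing, and $v_1f(m_1)\ne v_2f(m_2)$ in both cases of Assumption \ref{as:id}. By compactness the difference is at least some $2\kappa>0$ in absolute value on $\Gamma\times\Theta$.

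Using (b), choose $s_0$ so that $|B_c|\ge1/2$ and $|\partial_\gamma K_c-\partial_\gamma\Delta_c|\le\kappa/2$ for $s\le s_0$. Both $K_1-K_2$ and $\Delta_1-\Delta_2$ vanish at $\gamma_0$, so they differ by at most $\kappa|\gamma-\gamma_0|$. \qed

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:exact}}

\subsection{Proof of Theorem \ref{thm:upper}}

We have $\hat V_r=V_r-X_r\hat b_c$, where $\hat b_c=Q_c^{-1}R_c^{-1}\sum_{r\in c}X_r'V_r=O_p(R^{-1/2})$. Consider $A(V_r-X_rb;\gamma,s)$ and $B(V_r-X_rb;\gamma,s)$ for $\gamma\in\Gamma$, $\|b\|\le1$ and $s\in[0,1]$. These functions are bounded by $C(1+\|V_r\|)$, so their cell means have variance at most $C/R$. Their gradients in $(\gamma,b)$ are continuous and bounded by $C(1+\|V_r\|^2)$. Lemma \ref{lem:ulln} and the mean value theorem in $b$ give two facts.

\begin{itemize}
\item[(F1)] $\hat A_c-A_c$, $\hat B_c-B_c$ and their derivatives in $\gamma$ are $o_p(1)$, uniformly in $(\gamma,s)$.
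\item[(F2)] At $\gamma_0$, $\hat A_c-A_c$ and $\hat B_c-B_c$ are $O_p(R^{-1/2})$, both for fixed $s$ and in $L^2[0,1]$.
\end{itemize}

(a) Let $\hat F(\gamma)$ be the array of functions $s\mapsto\hat A_c\hat B_{c'}-\hat A_{c'}\hat B_c$, with the $L^2$ norm used in \eqref{eq:check}. Let $F(\gamma)$ be its population version. By Lemma \ref{lem:id}, $F(\gamma_0)=0$, and for $s\le s_0$,
\[
|A_1B_2-A_2B_1|\ge s|B_1B_2||K_1-K_2|\ge s\kappa|\gamma-\gamma_0|/4.
\]
Hence $\|F(\gamma)\|\ge\kappa_1|\gamma-\gamma_0|$ for some $\kappa_1>0$. By (F1) and the definition of $\check\gamma$,
\[
\kappa_1|\check\gamma-\gamma_0|\le\|\hat F(\check\gamma)-\hat F(\gamma_0)\|+o_p(1)|\check\gamma-\gamma_0|\le2\|\hat F(\gamma_0)\|+o_p(1)|\check\gamma-\gamma_0|.
\]
By (F2), $\|\hat F(\gamma_0)\|=O_p(R^{-1/2})$. This proves (a).

(b) Fix $s\le s_0$, and let $G_c$ be the population version of $\hat G_c$. The vector $G$ satisfies $G(\gamma_0)=0$ and $\|G(\gamma)\|\ge\kappa|\gamma-\gamma_0|/\sqrt2$. With probability tending to one, $|\hat B_c|\ge1/4$ on $\Gamma$. The argument for (a) then gives $\hat\gamma(s)-\gamma_0=O_p(R^{-1/2})$.

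Let $\varphi_r$ be the population version of \eqref{eq:phi}, with $V_r$ in place of $\hat V_r$ and evaluated at $\gamma_0$. We expand first in $b$, using Lemma \ref{lem:ulln} for the gradient, and then in $(\hat A_c,\hat B_c)$. This gives
\begin{equation}\label{eq:lin}
\hat K_c(\gamma_0)-K_c(\gamma_0)=R_c^{-1}\sum_{r\in c}\varphi_r+o_p(R^{-1/2}).
\end{equation}
Let $g_c$ be the population version of $\hat g_c$ at $\gamma_0$. Then $\sum_cg_c=0$, and $\|g\|$ is bounded away from zero and infinity. Since $\gamma_0$ is bounded away from the endpoints of $\Gamma$, the first order condition for \eqref{eq:hat} yields
\begin{equation}\label{eq:lin2}
\hat\gamma(s)-\gamma_0=-\sum_c\frac{g_c}{R_c}\sum_{r\in c}\varphi_r+o_p(R^{-1/2}).
\end{equation}
The $\varphi_r$ are independent, and each has mean zero by \eqref{eq:single}. For fixed $s$ we have $|\varphi_r|\le C(1+\|V_r\|)$, so their squares are uniformly integrable.

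To bound their variances from below, compute $E[\varphi_re_1e_2]$, where $e_1,e_2$ are two errors of group $r$. Additive terms of $\varphi_r$ that omit $e_1$ or $e_2$ contribute nothing. Hence
\[
E[\varphi_re_1e_2]=\frac{v_c}{m(m-1)}\re\frac{\phi\sum_{i=1}^2E[e_i\exp(\ii se_i)]}{\ii sB_c}.
\]
As in the proof of Lemma \ref{lem:id}(b), this converges uniformly to $2v_c^2/\{m(m-1)\}$ as $s\to0$. By the Cauchy--Schwarz inequality there is an $s_1\le s_0$ such that $E\varphi_r^2\ge v_c^2/\{m(m-1)\}^2$ for $s\le s_1$. The sum in \eqref{eq:lin2} then has variance of exact order $1/R$, and Lindeberg's theorem applies.

Finally, $\hat\varphi_r$ and $\varphi_r$ are values of one continuous function of $(V_r,X_r,t)$, where $t=(\gamma,b,A_c,B_c,Q_c^{-1}h_c)$. The two values of $t$ differ by $o_p(1)$. With probability tending to one they lie in a fixed compact set on which $|B_c|\ge1/4$. Lemma \ref{lem:ulln}, applied to the square of this function, gives $R_c^{-1}\sum_{r\in c}(\hat\varphi_r^2-E\varphi_r^2)=o_p(1)$. Also $\hat g_c-g_c=o_p(1)$. The delta method, with $d\lambda/d\gamma=\gamma^{-2}$, completes the proof. \qed

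\subsection{Proof of Theorem \ref{thm:lower}}

Fix an interior point $\theta_*$ of $\Theta$. All its variances are positive. By \eqref{eq:rf}, the law of a Gaussian group with parameters $(\gamma,\tau,v)$ is determined by the two numbers
\begin{equation}\label{eq:inv}
v/(m\gamma-1)^2\qquad\text{and}\qquad\tau+v/m.
\end{equation}

(a) Let $\gamma^{(0)},\gamma^{(1)}$ correspond to $\underline\lambda,\overline\lambda$. For $t>0$ and $l=0,1$ put
\[
\tau^{(l)}=t\gamma^{(1-l)},\qquad v_c^{(l)}=\frac{t\,(m_c\gamma^{(l)}-1)^2}{m_c(\gamma^{(0)}+\gamma^{(1)})-2}>0.
\]
Since $(v_c^{(1)}-v_c^{(0)})/m_c=t(\gamma^{(1)}-\gamma^{(0)})$, both numbers in \eqref{eq:inv} agree for $l=0,1$ in every cell. The two Gaussian specifications thus give the same law $P_*$ to the sample.

Let model $l$ have multiplier $\gamma^{(l)}$ and the structural variances of $\theta_*$, so that $\tau=(\gamma^{(l)})^2\sigma_\alpha^2$ and $v_c=(\gamma^{(l)})^2\sigma_{j_c}^2$. For small $t$ these exceed $\tau^{(l)}$ and $v_c^{(l)}$. Draw $a_r$ from $\cL(\tau,\tau-\tau^{(l)},M)$ and $e_{ir}$ from $\cL(v_c,v_c-v_c^{(l)},M)$. Both models belong to $\cP_R(\cF_2)$. Each is within total variation distance $CN/M^2$ of $P_*$. Apply \eqref{eq:two} and let $M\to\infty$.

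(b) Put $M=R^{1/p}$ and $\pi=\eta/R$. Give all $\xi_{ir}$ and $\xi_r$ the law of
\[
\sqrt{1-\pi M^2}\,\xi+M\chi\tilde\xi,
\]
where $\xi,\tilde\xi$ are standard normal, $\chi$ is Bernoulli$(\pi)$, and the three are independent. The $L^p$ norm of this variable is at most $(1+\eta^{1/p})\|\xi\|_p$, so its law lies in $\cF_p$ for a small fixed $\eta$. Model $0$ has parameter $\theta_*$. Model $1$ differs only in that $\lambda$ is larger by $2M^2/R=2R^{-(1-2/p)}$.

Let $(T_c^w,T_c^b)$ be $(S_c^w,S_c^b)$ minus its mean under model $0$, divided by $M^2$. We show that under both models the joint law of these statistics dominates a fixed positive multiple of Lebesgue measure on a fixed box. Then $1-\mathrm{TV}$ is bounded away from zero, and \eqref{eq:two} proves (b).

Consider the event that, in every cell, exactly one error and exactly one group effect have $\chi=1$, and that they belong to different groups. Its probability has a positive limit by the Poisson approximation. Condition on any such configuration and on all the variables $\xi$. Let $t$ and $u$ be the two active variables $\tilde\xi$ in cell $c$, for the error and the group effect respectively. By \eqref{eq:rf},
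\begin{equation}\label{eq:tri}
T_c^w=\delta_1+n_1t+k_1t^2,\qquad T_c^b=\delta_2+n_2t+k_2t^2+n_3u+k_3u^2.
\end{equation}
The constants $k_i$ are bounded away from zero and infinity, and $n_i=O_p(1/M)$. The $\delta_i$ are the normalized sums of squares computed without the outliers. Before normalization these have mean $O(M^2)$ and standard deviation $O(\sqrt R)=o(M^2)$. Hence there is a constant $L$ such that, under both models and with probability tending to one, $|\delta_i|\le L$ and $|n_i|\le1$ in all cells.

Suppose these inequalities hold. For $T_c^w\in[L+1,L+2]$, the first equation in \eqref{eq:tri} has a unique positive root $t$, and this root is bounded. For a large enough constant $L_1$ and $T_c^b\in[L_1,L_1+1]$, the second equation then has a unique positive root $u$, also bounded. At these roots the Jacobian $(n_1+2k_1t)(n_3+2k_3u)$ is positive and bounded above. Since $(t,u)$ is standard normal, the conditional density of $(T_c^w,T_c^b)$ is bounded below on this square. The cells are conditionally independent, which gives the required box.

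(c) Model $0$ is Gaussian with parameter $\theta_*$ and multiplier $\gamma_0$. Put $\gamma_1=\gamma_0+h$, where $h=\eta_1R^{-(1-2/p)}$. By \eqref{eq:inv}, the same law of the sample arises from multiplier $\gamma_1$ and Gaussian variables with the cell specific variances
\[
\tilde v_c=\rho_c(\gamma_1)^2v_c,\qquad\tilde\tau_c=\tau+\Delta_c(\gamma_1).
\]
These differ from $v_c$ and $\tau$ by at most $Lh$, for some constant $L$. In model $1$ take multiplier $\gamma_1$ and $M=R^{1/p}$, and in cell $c$ draw
\[
e_{ir}\sim\cL(v_c+Lh,\ v_c+Lh-\tilde v_c,\ M),\qquad a_r\sim\cL(\tau+Lh,\ \tau+Lh-\tilde\tau_c,\ M).
\]
The error variance depends only on the type, and the group effects have a common variance. In \eqref{eq:spike} we have $w\le2Lh$, so $wM^{p-2}\le2L\eta_1$ and $w/M^2\le2L\eta_1/R$. For small $\eta_1$ and large $R$, model $1$ therefore lies in $\cP_R^*(\cF_p)$. Its total variation distance from model $0$ is at most $2L\eta_1(N+R)/R\le1/2$. Now apply \eqref{eq:two}.

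(d) The function $H_{1r}(\gamma)$ is a quadratic polynomial in $\gamma$ whose coefficients have bounded moments of order $q=p/2\in(1,2]$. For independent centered variables, $E|\sum_rU_r|^q\le2\sum_rE|U_r|^q$ (von Bahr and Esseen, 1965). Hence, for $s=0$,
\[
\sup_{\gamma\in\Gamma}\|\hat G(\gamma)-G(\gamma)\|=O_p(R^{-(1-2/p)}),
\]
where $G_c$ is $\Delta_c$ minus its average over cells. The first inequality in Lemma \ref{lem:id}(c) involves only the parameters. It gives $\sqrt2\kappa|\hat\gamma(0)-\gamma_0|\le\|G(\hat\gamma(0))\|\le2\sup_\gamma\|\hat G-G\|$. The estimator is quadratic because $H_{1r}=\bar y_r^2-H_{2r}/m_r$ and $H_{2r}$ is a multiple of the within group sum of squares. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Let $k=(k_\epsilon,k_\alpha)$ be the argument of $\cV$ in the case under consideration. Let $\gamma_*$ be the multiplier at $\theta_*$.

\medskip\noindent\textbf{Lower bound.}
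We use the H\'ajek--Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose a parametric model is locally asymptotically normal at an interior point, with rate $\sqrt R$ and nonsingular information $\mathcal I$. Let $\lambda$ be a differentiable function of the parameter, with gradient $\dot\lambda$. Then for every neighborhood of the point and every sequence of estimators, the $\liminf$ of the maximal risk $E\min\{R(\tilde\lambda-\lambda)^2,L\}$ is at least $E\min\{U^2,L\}$, where $U\sim N(0,\dot\lambda'\mathcal I^{-1}\dot\lambda)$.

If $k_\epsilon>0$, choose a finite $l_\epsilon\in(0,k_\epsilon)$ and draw the $e_{ir}$ in cell $c$ from $\cL(v_c,w_c,M)$. Here $w_c$ is a free parameter with central value $l_\epsilon v_c^2/M^2$. If $k_\alpha>0$, which happens only in part (b), choose $l_\alpha\in(0,k_\alpha)$ and draw the $a_r$ in cell $c$ from $\cL(\tau,w_c^a,M)$. Here $w_c^a$ is a free parameter with central value $l_\alpha\tau^2/M^2$. If $k_\epsilon$ or $k_\alpha$ is zero, take the corresponding variables to be Gaussian, set the corresponding $l$ to zero, and omit the corresponding terms below.

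The remaining parameters are $\gamma$, $\tau$ and one variance $v$ for each type, centered at $\theta_*$. Given $\delta$, \eqref{eq:spike} shows that for all large $M$ a neighborhood of the central parameter lies in $\cN_R(\delta)$. Indeed, the excess kurtoses are below $l_\epsilon$ and $l_\alpha$, and $w_cM^{p-2}\to0$ if $p<4$. The standardized laws also tend to $N(0,1)$ in total variation.

We reveal all the variables $\zeta$ to the statistician, which can only lower the minimax risk. For fixed $M$, each cell is then an i.i.d.\ sample from a smooth family of multinomial labels and conditionally Gaussian vectors. The experiment is therefore locally asymptotically normal. We compute the information of one group in cell $c$ in the direction $(\dot\gamma,\dot\tau,\dot v,\dot w,\dot w^a)$. It is the sum of three terms.

First, the labels contribute
\[
\frac{m_c\dot w_c^2}{w_c(M^2-w_c)}+\frac{(\dot w_c^a)^2}{w_c^a(M^2-w_c^a)}\ \longrightarrow\ \frac{m_c\dot w_c^2}{l_\epsilon v_c^2}+\frac{(\dot w_c^a)^2}{l_\alpha\tau^2}\qquad(M\to\infty).
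\]

Second, by \eqref{eq:rf} the conditional mean depends on the parameters only through $\gamma$. Its derivative is bounded by $CM\|\zeta\|$, where $\zeta$ collects the labels of the errors in the group. It therefore contributes at most $CM^2E\|\zeta\|^2\dot\gamma^2=O(M^{-2})\dot\gamma^2$.

Third, the conditional covariance is that of a Gaussian group with parameters $(\gamma,\tau-w_c^a,v_c-w_c)$. Centered Gaussian groups form a two parameter exponential family with sufficient statistic $H_r(\gamma_*)$. In such a family, the information for the mean of the sufficient statistic is the inverse of its variance. By \eqref{eq:H} and \eqref{eq:varH}, this term converges to
\[
\Big(u_c-\binom{\dot w_c^a}{\dot w_c}\Big)'\Sigma_c(0,0)^{-1}\Big(u_c-\binom{\dot w_c^a}{\dot w_c}\Big),\qquad
u_c=\binom{\dot\tau}{\dot v_{j_c}}-\dot\gamma\,d_c.
\]

Sum the three limits over cells with weights $\omega_c$. The resulting quadratic form is positive definite. Indeed, if it vanishes, then $\dot w=\dot w^a=0$ and all $u_c=0$. This forces $\dot\gamma=0$, because $d_1$ and $d_2$ have different first coordinates, and then $\dot\tau=0$ and $\dot v=0$.

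For positive definite $\Sigma$ and $D$ and any conformable matrix $E$,
\[
\min_x\{(u-Ex)'\Sigma^{-1}(u-Ex)+x'D^{-1}x\}=u'(\Sigma+EDE')^{-1}u.
\]
Minimizing over $\dot w$ and $\dot w^a$ therefore leaves $\sum_c\omega_cu_c'\Sigma_c(l_\epsilon,l_\alpha)^{-1}u_c$. The minimum of this expression subject to $\dot\gamma=1$ is $I(l_\epsilon,l_\alpha)$. Thus $\dot\lambda'\mathcal I^{-1}\dot\lambda\to\cV(l_\epsilon,l_\alpha)$ as $M\to\infty$, and $\mathcal R\ge\cV(l_\epsilon,l_\alpha)$.

Finally let $l$ increase to $k$. The objective in \eqref{eq:I} decreases pointwise to its value at $k$, so $I(l)\downarrow I(k)$. Hence $\mathcal R\ge\cV(k)$.

\medskip\noindent\textbf{Upper bound.}
Let $t$ be a minimizer in \eqref{eq:I}, and put
\[
q_c=(q_{c1},q_{c2})'=\frac{\omega_c}{I(k)}\,\Sigma_c(k)^{-1}\Big(d_c-\binom{t_0}{t_{j_c}}\Big).
\]
The first order conditions for $t$ give
\begin{equation}\label{eq:q}
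\sum_cq_{c1}=0,\qquad\sum_{c:\,j_c=j}q_{c2}=0\ \text{ for all }j,\qquad\sum_cq_c'd_c=1,\qquad\sum_c\frac{q_c'\Sigma_c(k)q_c}{\omega_c}=\frac1{I(k)}.
\end{equation}
If $k_\epsilon=\infty$, then $q_{c2}=0$, and all terms involving $H_{2r}$ are omitted here and below.

In part (a), fix $s\in(0,s_0]$ and let $\bar\gamma=\check\gamma$. In part (b), take $s=0$, $\bar\gamma=\hat\gamma(0)$ and $\varphi_r=H_{1r}(\gamma_0)-\tau$. In both cases $\bar\gamma-\gamma_0=O_p(R^{-1/2})$, by Theorem \ref{thm:upper}(a) or Theorem \ref{thm:lower}(d). Define
\[
\hat\Psi(\gamma)=\sum_c\Big\{q_{c1}\hat K_c(\gamma)+\frac{q_{c2}}{R_c}\sum_{r\in c}H_{2r}(\gamma)\Big\},\qquad
\tilde\gamma=\bar\gamma-\frac{\hat\Psi(\bar\gamma)}{\max\{\partial_\gamma\hat\Psi(\bar\gamma),1/2\}},
\]
and project $\tilde\gamma$ onto $\Gamma$.

Let $\Psi$ be the population version of $\hat\Psi$. By \eqref{eq:q}, $\Psi(\gamma_0)=0$ in every model of the class. By \eqref{eq:H}, \eqref{eq:q} and Lemma \ref{lem:id}(b), $\partial_\gamma\Psi(\gamma_0)$ is uniformly close to one on $\cN_R(\delta)$ when $s$ and $\delta$ are small. Lemma \ref{lem:ulln} and \eqref{eq:lin} then give
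\[
\tilde\gamma-\gamma_0=-\frac1{\partial_\gamma\Psi(\gamma_0)}\sum_c\frac1{R_c}\sum_{r\in c}\psi_r+o_p(R^{-1/2}),\qquad
\psi_r=q_{c1}\varphi_r+q_{c2}\{H_{2r}(\gamma_0)-v_c\}.
\]
The $\psi_r$ are independent with mean zero. The loss $\min\{x^2,L\}$ is bounded, Lipschitz and at most $x^2$. By \eqref{eq:q} and the delta method, it thus suffices to show that
\begin{equation}\label{eq:goal}
E\psi_r^2\le q_c'\Sigma_c(k)q_c+o(1)
\end{equation}
uniformly over groups and models in $\cN_R(\delta)$, as first $\delta\to0$ and then, in part (a), $s\to0$.

In part (b), \eqref{eq:goal} follows from \eqref{eq:varH}, because all excess kurtoses are at most $\mu-3$.

In part (a), keep $s$ fixed and let $\delta\to0$. The standardized variables of each group converge in total variation to a standard normal vector, and $A_c,B_c$ converge to their Gaussian values. The bound $|\varphi_r|\le C(1+\|V_r\|)$ makes $\varphi_r^2$ uniformly integrable. If $p\ge4$, it does the same for $\varphi_rH_{2r}$. So $E\varphi_r^2$ and, if $p\ge4$, $E[\varphi_rH_{2r}]$ converge to their Gaussian values at $\theta_*$.

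For $p\ge4$ we also have $\var H_{2r}\le\Sigma_{c,22}(k)+o(1)$ by \eqref{eq:varH}. If $p=4$, this follows from the kurtosis bound. If $p>4$, it follows because the fourth moments converge to their Gaussian values.

It remains to let $s\to0$ in the Gaussian model. There $A_c/B_c=\ii s\tau$ and $B_c=\exp\{-s^2(\tau+v_c)/2\}$, so
\[
\varphi_r=\frac1{m_cB_c}\sum_i\Big\{\bar x_{(-i)}\frac{\sin(sx_i)}s-\tau\cos(sx_i)\Big\}.
\]
By dominated convergence this tends to $H_{1r}-\tau$ in $L^2$. Hence $E\varphi_r^2\to\Sigma_{c,11}(k)$ and $E[\varphi_rH_{2r}]\to\Sigma_{c,12}(k)$, since $k_\alpha=0$. This proves \eqref{eq:goal}. Therefore $\mathcal R\le\cV(k)$, also with $\limsup$ in place of $\liminf$. \qed

\end{document}
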